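# THE DENSITY THEOREM OF CELLINA AND MARICONDA: A PROOF BY REARRANGEMENT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short direct proof that $\int_0^T g(x(t))\,dt+\int_0^T h(x'(t))\,dt$ attains its minimum among scalar functions with prescribed end values, provided that $g$ and $h$ are lower semicontinuous and satisfy the usual growth conditions, and that $g$ is monotone near each point. This contains the density theorem of Cellina and Mariconda. The proof uses no relaxed problem and no theorem of Liapunov type.

2020 *Mathematics Subject Classification.* Primary 49J05.
*Key words and phrases.* Calculus of variations, nonconvex problem, monotone rearrangement, equi-integrability.

## INTRODUCTION

When $h$ is not convex, the problem

$$\text{(P)}\qquad \text{Minimize } J(x)=\int_0^T g(x(t))\,dt+\int_0^T h(x'(t))\,dt\ :\quad x(0)=a,\ x(T)=b$$

may have no solution, because the derivatives of a minimizing sequence may oscillate. Under growth conditions, solutions do exist if $g$ is monotone [M] or concave [C-C]. For scalar $x$, Cellina and Mariconda [C-M] proved the same for all $g$ in a dense subset $\mathscr D$ of $\mathscr C(\mathbb R)$. They solve the relaxed problem and decompose the derivative of its solution by measurable selections. They then split $[0,T]$ into countably many intervals, subdivide again, and apply a one-sided Liapunov-type lemma based on [A-C].

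Later existence theorems, such as those of [F-M-O], [C-P1], [C-P2] and [Z], reach cases not treated here, among them strict local maxima of $g$ and multiple integrals. They too pass through the convexified problem, and must then produce a relaxed solution along which the integrand equals its convex envelope.

In this note we work with $J$ alone. We cut $[0,T]$ into $N$ equal intervals, so short that on each of them every term of a minimizing sequence stays in a region where $g$ is monotone. On each interval we sort the values of the derivative, in increasing order if $g$ is nondecreasing there and in decreasing order otherwise. Sorting preserves the integral of $h$ and does not increase that of $g$. Since $N$ is fixed, a subsequence of the sorted derivatives converges almost everywhere, and Fatou's lemma ends the proof.

Both ingredients have a history. Convex rearrangement followed by Fatou's lemma was used by Greco [G] for Lagrangians monotone in $x$, and Carlson [Ca] traces that approach back to work of McShane in the late 1930s. The use of equi-integrability to keep a modified function inside an interval of monotonicity of $g$ comes from [C-M]. What is added here is the observation that one finite partition serves for a whole minimizing sequence, so that piecewise rearrangement makes relaxation unnecessary. We know of no earlier proof of the density theorem along these lines, although we have not been able to consult the full texts of [G], [Ca] or McShane's papers. No result from any of the papers above is used below.

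## NOTATION AND PRELIMINARY RESULTS

We write $|E|$ for the Lebesgue measure of $E$, $\|\cdot\|_p$ for the norm of $L^p(0,T)$, and $r^+=\max\{r,0\}$. "Monotone" is meant in the weak sense, and the derivative of a convex or concave function is identified with a monotone representative. A sequence $(u_n)$ in $L^1(0,T)$ is *equi-integrable* if $\sup_n\int_E|u_n|\to0$ as $|E|\to0$.

Besides Fatou's lemma we need two classical theorems (see [N, Chapters VIII and VI]).

*Helly's theorem.* A uniformly bounded sequence of monotone functions on an interval has a subsequence converging at every point to a monotone function.

*Vitali's theorem.* An equi-integrable sequence that converges a.e. on $(0,T)$ to an integrable function converges to it in $L^1$.

The next lemma is the classical Hardy–Littlewood property of the monotone rearrangement (cf. [H-L-P, Chapter X]), applied to a derivative.

**Lemma 1.** *Let $x$ be absolutely continuous on a compact interval $I$. There is an absolutely continuous convex function $y\le x$, equal to $x$ at both ends of $I$, such that*

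$$\int_I\varphi(y'(t))\,dt=\int_I\varphi(x'(t))\,dt\qquad\text{for every Borel }\varphi:\mathbb R\to[0,+\infty].\tag{1}$$

*The same holds with a concave function $y\ge x$.*

*Proof.* We may take $I=[0,\tau]$. The function $F(c)=|\{x'\le c\}|$ is nondecreasing and right continuous, with limits $0$ and $\tau$ at $-\infty$ and $+\infty$. Hence

$$v(t)=\min\{c:F(c)\ge t\},\qquad 0<t<\tau,$$

is well defined and nondecreasing, and $v(t)\le c$ if and only if $t\le F(c)$. Thus $|\{v\le c\}|=F(c)$, so $v$ and $x'$ have the same distribution. In particular $v$ is integrable and $\int_Iv=\int_Ix'$. The function $y(t)=x(0)+\int_0^tv$ is therefore convex, equals $x$ at both ends, and satisfies (1).

Fix $t\in(0,\tau)$ and put $c=v(t)$. Since $v\le c$ before $t$ and $v\ge c$ after $t$,

$$\int_0^t(c-x')\le\int_0^\tau(c-x')^+=\int_0^\tau(c-v)^+=\int_0^t(c-v).$$

This says that $y(t)\le x(t)$. For the concave case, apply the result to $-x$. □

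**Definition.** A function $g:\mathbb R\to\mathbb R$ is *locally monotone* if every point lies in an open interval on which $g$ is monotone.

The class $\mathscr D$ of [C-M] consists of the continuous piecewise affine functions whose maximal intervals of constant nonzero slope are bounded, locally finite in number, and flanked on both sides by intervals of constancy.

**Proposition 1.** *Every $g\in\mathscr D$ is locally monotone. The bounded elements of $\mathscr D$ are dense in $\mathscr C(\mathbb R)$ for uniform convergence on compact sets.*

*Proof.* A function in $\mathscr D$ is affine immediately to the left and to the right of any point. The two slopes are equal or one of them is zero, which gives the first assertion.

Given $f\in\mathscr C(\mathbb R)$ and $R,\eta>0$, divide $[-R,R]$ into finitely many intervals on which $f$ oscillates by at most $\eta$. Let $g$ be the continuous function that equals $f$ at the division points, is constant on the left half and affine on the right half of each interval, and is constant on the two remaining half-lines. Then $g\in\mathscr D$, $g$ is bounded, and $|g-f|\le\eta$ on $[-R,R]$. □

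## MAIN RESULT

Fix $T>0$, $a,b\in\mathbb R$ and $1\le p<\infty$.

**Problem P.** Minimize $J$ over the *admissible* functions, that is, those $x\in W^{1,p}([0,T],\mathbb R)$ with $x(0)=a$ and $x(T)=b$.

Let $\lambda_p>0$ be the best Sobolev constant: the largest number such that $\lambda_p\|u\|_p^p\le\|u'\|_p^p$ for all $u\in W_0^{1,p}(0,T)$.

**Growth condition G.** There are $\alpha,\beta\in\mathbb R$ such that $g(z)\ge\alpha-\beta|z|^p$ for all $z$. Moreover:

- if $p=1$, then $h(\xi)/|\xi|\to+\infty$ as $|\xi|\to\infty$;
- if $p>1$, then $h(\xi)\ge\sigma|\xi|^p+\gamma$ for all $\xi$, where $\sigma>0$, $\gamma\in\mathbb R$ and $\beta/\sigma<\lambda_p$.

These are the growth assumptions of [C-M]. For $p=1$ they are stated there through a convex superlinear minorant of $h$, which implies the form above. By Proposition 1, the following result therefore contains [C-M, Theorem 1].

**Theorem 1.** *Let $g:\mathbb R\to\mathbb R$ and $h:\mathbb R\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and satisfy* (G). *If $g$ is locally monotone, in particular if $g\in\mathscr D$, then Problem* P *has a solution.*

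*Proof.* We may assume that $\beta\ge0$. For every $p$, the function $h$ is lower semicontinuous and superlinear, so $h(\xi)-K|\xi|$ is bounded below for each $K\ge0$. After adding a constant to $h$, we thus have $h\ge0$ and

$$K|\xi|\le h(\xi)+C_K\qquad(\xi\in\mathbb R,\ K>0)\tag{2}$$

for suitable constants $C_K$. In particular, a bound $h(\xi)\ge\sigma|\xi|^p+\gamma$ with $\beta/\sigma<\lambda_p$ holds for $p=1$ as well.

If $J\equiv+\infty$, every admissible function is a solution. Otherwise, let $(x_n)$ be a minimizing sequence with $\sup_nJ(x_n)<+\infty$.

*Claim* (a). For every such sequence, $(x_n)$ is uniformly bounded, and $(x_n')$ is bounded in $L^p$ and equi-integrable.

*Proof of the claim.* Let $\ell$ be the admissible affine function. The definition of $\lambda_p$, applied to $x_n-\ell$, gives $\|x_n\|_p\le\lambda_p^{-1/p}\|x_n'\|_p+C$ with $C$ independent of $n$. Hence

$$J(x_n)\ge\sigma\|x_n'\|_p^p-\beta\big(\lambda_p^{-1/p}\|x_n'\|_p+C\big)^p+(\alpha+\gamma)T.$$

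Since $\sigma>\beta/\lambda_p$, the norms $\|x_n'\|_p$ are bounded. As $x_n(0)=a$, there is $R$ such that $|x_n|\le R$ for all $n$. Then $g(x_n)\ge\alpha-\beta R^p$, so $\int_0^Th(x_n')\le M$ for some $M$ independent of $n$. By (2), for every measurable $E\subset[0,T]$,

$$\int_E|x_n'|\le\frac{M+C_K|E|}{K}.$$

The right side is as small as we wish if we take first $K$ large and then $|E|$ small.

*Claim* (b). There are an integer $N$ and admissible functions $y_n$ with $J(y_n)\le J(x_n)$, such that each $y_n$ is convex or concave on each interval $I_k=[kT/N,(k+1)T/N]$, $0\le k<N$.

*Proof of the claim.* The open intervals on which $g$ is monotone cover the compact set $[-R,R]$. Hence there is $\epsilon>0$ such that $g$ is monotone on $[z-\epsilon,z+\epsilon]$ whenever $|z|\le R$. By equi-integrability, we can choose $N$ so that $\int_{I_k}|x_n'|\le\epsilon$ for all $n$ and $k$.

Fix $n$ and $k$, and put $z=x_n(kT/N)$ and $U=[z-\epsilon,z+\epsilon]$. Define $y_n$ on $I_k$ by applying Lemma 1 to $x_n$. Take the convex function $y_n\le x_n$ if $g$ is nondecreasing on $U$, and the concave function $y_n\ge x_n$ otherwise. Both $x_n$ and $y_n$ start from $z$, and (1) gives

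$$\int_{I_k}|y_n'|=\int_{I_k}|x_n'|\le\epsilon.$$

So both map $I_k$ into $U$, and our choice yields $g(y_n)\le g(x_n)$ on $I_k$.

The pieces agree with $x_n$ at the ends of each $I_k$, so they join into an absolutely continuous function with end values $a$ and $b$. By (1) with $\varphi=|\cdot|^p$, this function is admissible. By (1) with $\varphi=h$, we have $\int_0^Th(y_n')=\int_0^Th(x_n')$. Hence $J(y_n)\le J(x_n)$.

*Claim* (c). A subsequence of $(y_n)$ converges to a solution of Problem P.

*Proof of the claim.* The sequence $(y_n)$ is again minimizing, and Claim (a) applies to it. Apply Helly's theorem to $\arctan y_n'$ in the interior of each of the $N$ intervals. Along a subsequence, $y_n'$ converges a.e. to a function $v$ with values in $[-\infty,+\infty]$. Since $(y_n')$ is bounded in $L^p$, Fatou's lemma gives $v\in L^p$. By Vitali's theorem, $y_n'\to v$ in $L^1$. Thus $y_n$ converges uniformly to $y(t)=a+\int_0^tv$, and $y$ is admissible.

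The functions $g(y_n)+h(y_n')$ are bounded below by a constant independent of $n$. The lower semicontinuity of $g$ and $h$ and Fatou's lemma now give

$$J(y)\le\int_0^T\liminf_{n}\big[g(y_n)+h(y_n')\big]\,dt\le\liminf_nJ(y_n)=\inf J.\qquad\square$$

*Remarks.* (a) For bounded $g$ we can take $\beta=0$. The bounded elements of $\mathscr D$ thus form a dense subset of $\mathscr C(\mathbb R)$ for which Problem P is solvable in $W^{1,1}$ for all $T,a,b$ and every lower semicontinuous superlinear $h$.

(b) The proof also describes a solution. The limit $v$ is monotone inside each $I_k$, so $y$ consists of finitely many convex or concave arcs.

(c) Local monotonicity cannot simply be dropped, even at one point. In the classical example $g(z)=z^2$, $h(\xi)=|\xi^2-1|$, $a=b=0$, sawtooth functions show that $\inf J=0$. This value is not attained, since $J(x)=0$ would force both $x=0$ and $|x'|=1$ a.e.
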